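# Capacity of fully trained *wide* treelike neural networks: ReLU versus generic monotone activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stojnic computed capacities of wide treelike networks with one hidden layer, zero thresholds and normalized weights. The values are finite and rank the activations as quadratic > ReLU > erf > tanh. We determine the large-width capacity when *every* parameter is trained, at *every* fixed depth, and find that sigmoids come first and the quadratic last.

Let the tree have fan-in $d$ and $h$ hidden layers, and put $A=\frac12\log_2\log d$. A ReLU network stores $(r_h+o(1))A$ random labels per weight, where $r_h=1,3,5,9,13,21,\dots$ grows like $2^{h/2}$. An erf or tanh network stores $(2^h-1+o(1))A$, and a polynomial network stores $O(1)$. The first two laws are extremal: no monotone activations beat the sigmoids, even if chosen after seeing the data, and no monotone activation that saturates on one side does worse than ReLU. For one hidden layer we also find the second-order terms, which already separate ReLU from the sigmoids.

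**Index Terms: Treelike committee machines; Capacity; Depth; Noise sensitivity; ReLU, quadratic, erf, tanh.**

## 1 Introduction

A perceptron with $n$ weights stores $2n$ random labels [7]. The treelike committee machine is the standard model for asking how much hidden layers add, and how the gain depends on the activation. For one infinitely wide hidden layer, Stojnic [21] used fully lifted random duality theory to obtain values between $2.30$ and $3.37$ labels per weight for four common activations. That analysis fixes the thresholds, the norms of the hidden weights and the output weights, and it leaves multilayer trees open. We remove all of these restrictions.

### 1.1 Architecture of the *wide* multilayer treelike networks

Take a complete $d$-ary tree whose $N=d^h$ leaves form layer $1$ and whose root forms layer $h+1$. An input $x\in\mathbb R^n$ is split into blocks $x^{(j)}\in\mathbb R^\delta$, $\delta=n/N$, one for each leaf. Given an activation $f$, the preactivations are

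$$S=\mathbf w\cdot x^{(j)}-b\quad\text{at leaf }j,\qquad S=\sum_{j=1}^d w_jf(S_j)-b\quad\text{at a node with children }S_1,\dots,S_d .$$

Each node has its own unrestricted weights and threshold. The output is the sign of the root's preactivation $H$.

### 1.2 Assumptions on the data and the limits

The patterns $x_1,\dots,x_m$ are independent standard Gaussian vectors, and the labels $y_i$ are independent uniform signs. The data are *memorized* if some parameters give $y_iH(x_i)>0$ for all $i$.

Let $m=\lfloor\alpha n\rfloor$ and $n\to\infty$ with $d,h$ fixed, so that there are $n+O(1)$ parameters. Let $\alpha_c^-$ be the supremum of the $\alpha$ for which the probability of memorization tends to $1$, and $\alpha_c^+$ the infimum of those for which it tends to $0$. A formula for $\alpha_c$ is asserted for both. As in [21], $d\to\infty$ is taken last.

### 1.3 Relation to prior work

*Replica and duality computations.* Finite wide-limit capacities for smooth and ReLU activations were predicted in [2, 22] and refined in [21] and [1]. For sign-constrained weights, a replica computation [13] finds that capacity grows with the hidden threshold. For sign activations, [15] predicts growth like $\sqrt{\log d}$. Theorem 1(iii) rules out that prediction.

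*Rigorous bounds.* Counting arguments give $\alpha_c^+=O(\log d)$ for threshold and ReLU networks of fixed depth [14, 3]. Duality bounds for the restricted model at fixed width appear in [20].

*Ideas used here.* Lemma 4 combines Peres's argument [18] with the level-one inequality; see [11, 12] for related results on biased halfspaces. The truncation in Section 3.3 is in the spirit of Ossiander's chaining [17]. The constructions use Baum's successive isolation of patterns [4], a second moment similar to that for the negative perceptron [16], and Frieze's combination of a second moment with concentration [9].

#### 1.3.1 Contributions

Put

$$A=\tfrac12\log_2\log d,\qquad r_{2k}=3\cdot2^k-3,\qquad r_{2k+1}=2^{k+2}-3 .$$

**Theorem 1.** *Fix $h\ge1$ and let $d\to\infty$.*

*(i) For ReLU, $\alpha_c=r_hA+O(\log^2A)$.*

*(ii) For every bounded nonconstant monotone activation, $\alpha_c=(2^h-1)A+O(\log^2A)$.*

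*(iii) The upper bound in (ii) holds even if each neuron has its own arbitrary monotone activation, chosen after seeing the data. The lower bound in (i) holds for every nonconstant monotone activation with a finite limit at $+\infty$ or $-\infty$.*

*(iv) For every polynomial activation, $\alpha_c=O(1)$.*

**Theorem 2.** *For $h=1$, the laws (i) and (ii) sharpen respectively to*

$$\alpha_c=A+\log_2A+O(\log\log A),\qquad \alpha_c=A+2\log_2A+O(\log\log A),$$

*and (iii) holds for these sharper bounds.*

| Activation | Restricted model [21] | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h=5$ |
|---|---|---|---|---|---|---|
| quadratic | 3.3669 | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| ReLU | 2.6534 | $A+\log_2A$ | $3A$ | $5A$ | $9A$ | $13A$ |
| erf, tanh | 2.3744, 2.3058 | $A+2\log_2A$ | $3A$ | $7A$ | $15A$ | $31A$ |

The proofs show that the capacity is about $\log_2(1/\theta)$, where $\theta$ is the smallest random rotation of the leaf weights that can appreciably change the output. With $B\asymp\sqrt{\log d}$, one layer can amplify a noise level $\varepsilon$ to $B\sqrt\varepsilon$. The central estimate, Lemma 5, says that *two* layers joined by ReLUs amplify it only to $B^3\sqrt\varepsilon$. Thus ReLU takes one square root where sigmoids take two.

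## 2 Mathematical formalism

Constants $C,c>0$ may change from line to line and may depend on $h$, except in Lemmas 1–5, where they are absolute. Throughout, $d$ is large and $n$ is large given $d$. Write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$ and $\bar\Phi$ for the normal tail. Fix

$$B=C_h\sqrt{\log d},\qquad \mathcal K=[-B,B]^N,$$

with $C_h$ large. Then $\log_2B=A+O(1)$ and $\gamma(\mathcal K^c)\le1/d$.

For a list $u=(u_j)_{j\le N}$ of unit vectors, put $Y(u)=(u_j\cdot x^{(j)})_j$, which has law $\gamma$. An *$s$-pair* is $(Y,Y')=(Y(u),Y(u'))$ with $|u_j-u_j'|\le s$ for all $j$.

Absorbing norms, weights and thresholds into the activations, we regard $H$ as a function of $Y$. A leaf has $S=Y_j$, and every other node has $S=\sum_j\varphi_j(S_j)$. The network is *monotone* if all $\varphi_j$ are monotone. Pushing signs down the tree and reflecting coordinates, we may then take them all nondecreasing.

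### 2.1 Close pairs

Put $\mathfrak m_X(z)=\min\{\mathbb P(X\le z),\mathbb P(X>z)\}$. Call $(X,X')$ *$(\varepsilon,\zeta)$-close* if

$$\mathbb P(X\le z<X')\le\varepsilon\,\mathfrak m_X(z)+\zeta\qquad\text{for all }z .$$

Taking left limits gives the same bound for crossing into $[z,\infty)$. Hence closeness is preserved by nondecreasing maps.

For pairs with equal marginals, $\mathbb P(X\le z<X')=\mathbb P(X'\le z<X)\le\mathfrak m_X(z)$. Closeness is then symmetric, is preserved by all monotone maps, and is trivial for $\varepsilon\ge1$. Its parameters add along a chain $X,X',X''$.

**Lemma 1.** *Let $M\ge2$ and $\chi\le1$. Let $\xi_j$ be independent and centered, with $|\xi_j|\le\chi/M$ and $\sum\mathbb E\xi_j^2\le\chi^2/M$. If $\mathbb P^*$ has density $\prod(1+\xi_j)$, then for every event $E$,*

$$|\mathbb P^*(E)-\mathbb P(E)|\le C\chi\min\{\mathbb P(E),\mathbb P(E^c)\}+4e^{-M}.$$

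*Proof.* Under either measure, the log-density is a sum of independent terms bounded by $2\chi/M$, with mean and variance $O(\chi^2/M)$. By Bernstein's inequality its modulus is at most $C\chi$ outside an event of probability $2e^{-M}$. Integrate over $E$ or $E^c$. ∎

**Lemma 2.** *Let $(Y,Y')$ be one coordinate of an $s$-pair, with $s,\tau\le1/B$.*

*(a) If $\varphi$ is nondecreasing, and constant on $(-\infty,-B]$ and on $[B,\infty)$, then $(\varphi(Y),\varphi(Y'))$ is $(2Bs,0)$-close and $(\varphi(Y),\varphi(Y+\tau))$ is $(6B\tau,0)$-close.*

*(b) There is a standard normal $Z$ with $|Y'-Y|\le s|Z|$ such that, for $z\le B$,*
$$\mathbb P(\max(Y,Y')\ge z-1/B\mid Z)\le Ce^{|Z|}\bar\Phi(z).$$

*(c) If $\psi$ is nondecreasing, with constant sign on $(-\infty,-B)$ and on $(B,\infty)$, and $0\le\tau'\le\tau/2$, then*
$$\mathbb P(\psi(Y'+\tau')>\psi(Y+\tau))\le Ce^{-(\tau/s)^2/16}\,\mathbb P(\psi(Y)\ne0).$$

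*Proof.* (a) For $|z|\le B$, the normal density at $z$ is at most $2B\,\mathfrak m_Y(z)$, and it changes by a factor at most $e$ on $[z-\tau,z]$ in the upward direction. This gives the second claim. For the first, let $\vartheta\le\pi s/2$ be the angle between the unit vectors. Plackett's identity gives
$$\mathbb P(Y\le z<Y')=\frac1{2\pi}\int_0^\vartheta e^{-z^2/(1+\cos t)}dt\le\frac s4e^{-z^2/2}.$$

(b) The sum and difference of $Y,Y'$ are independent. Let $Z$ be the standardized difference. The conditional probability is at most $2\bar\Phi(z-1/B-s|Z|/2)$, and $|(\log\bar\Phi)'|\le2B$ on $(-\infty,B]$.

(c) The event forces $|Z|>\tau/(2s)$, together with $\psi(Y'+\tau')>0$ or $\psi(Y+\tau)<0$. Apply (b) and its mirror image. ∎

### 2.2 Quoted facts

**(F1)** [5] If $\mathcal N$ counts the label vectors that a class of classifiers produces on independent points, then $\log\mathbb E\mathcal N\le\mathbb E\log_2\mathcal N$.

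**(F2)** [8, Ch. 9] Take $m\ge2\delta$ Gaussian points in $\mathbb R^\delta$ and let $\delta\to\infty$. With probability tending to one, $\|v_I\|_1<\|v_{I^c}\|_1$ for every $v\neq0$ with $\sum v_ix_i=0$ and every $|I|\le c\delta/\log(em/\delta)$. The convex hulls of such a set and of its complement are then disjoint, so a hyperplane strictly separates them.

**(F3)** [10, 6] A nonzero polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|P|>t\|P\|_2)\le C_ke^{-c_kt^{2/k}}$ and $\mathbb P(|P|\le t\|P\|_2)\le C_kt^{1/k}$.

**(F4)** (Esseen; see [19]) $\mathbb P(z\le X\le z+\mu)\le C\mu\int_{|t|\le1/\mu}|\mathbb Ee^{itX}|\,dt$.

We also use the level-one inequality. For uniform signs $\sigma_i$ and an event $E$,

$$\sum_i\mathbb E[\sigma_i\mid E]^2\le2\log(1/\mathbb P(E)).\tag{1}$$

Indeed, with $v=\mathbb E[\sigma\mid E]$, Jensen's inequality gives $e^{|v|^2}\le\mathbb Ee^{v\cdot\sigma}/\mathbb P(E)\le e^{|v|^2/2}/\mathbb P(E)$.

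## 3 Network memorization through noise stability

### 3.1 Noise across one and two layers

In Lemmas 3–5, $(X_j,X_j')$, $j\le J$, are independent $(\varepsilon,\zeta)$-close pairs with equal marginals, and $\varepsilon\le1$. A prime denotes evaluation at $X'$.

Represent $X_j$ as $\phi_j(\omega_j)$, with $\phi_j$ nondecreasing and $\omega_j$ uniform on $(-1,1)$. Obtain $X_j''$ by replacing $\omega_j$ with $-\omega_j$ with probability $\varepsilon$. Given $|\omega_j|$, the variable $X_j$ is an affine function of a uniform bit, and the noise flips that bit with probability $\varepsilon$.

**Lemma 3 (reduction to bits).** *If $F$ is nondecreasing or nonincreasing in each coordinate, then*
$$\mathbb P(F(X)\le z<F(X'))\le\mathbb P(F(X)\le z<F(X''))+J\zeta .$$

*Proof.* Assume $F$ nondecreasing, and replace the pairs one at a time. Given the other pairs, the event is $\{X_j\notin I_1,\,X_j'\in I_2\}$ for upper half-lines $I_1,I_2$.

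If $I_2\subset I_1$, its probability is at most $\varepsilon\min\{\mathbb P(X_j\notin I_1),\mathbb P(X_j\in I_2)\}+\zeta$. The first term is exactly its probability for $(X_j,X_j'')$. If $I_1\subset I_2$, its probability differs from $\mathbb P(X_j'\notin I_2,\,X_j\in I_1)$ by an amount that depends only on the marginals, and the first case applies. ∎

Since $\min(p,1-p)$ is concave, closeness proved conditionally on the $|\omega_j|$ also holds unconditionally.

**Lemma 4 (one layer).** *For $H=\sum X_j$ and $\mathfrak m=\mathfrak m_H(z)$,*
$$\mathbb P(H\le z<H')\le2\sqrt\varepsilon\,\mathfrak m\sqrt{\log(1/\mathfrak m)}+J\zeta .$$
*In particular, $(H,H')$ is $(2B\sqrt\varepsilon,\,J\zeta+e^{-B^2})$-close.*

*Proof.* Increase $\varepsilon$ to $1/k$, where $k=\lfloor1/\varepsilon\rfloor$, and reduce to bits. Assign the bits independently to $k$ random blocks, and multiply each block by a fresh uniform sign. Flipping one random block sign reproduces the noise.

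As a function of the $k$ block signs, $E=\{H>z\}$ is a halfspace, hence monotone in each sign. Let $p$ be its conditional probability. By (1) and Cauchy–Schwarz, the conditional crossing probability is
$$\frac pk\sum_{i\le k}|\mathbb E[\sigma_i\mid E]|\le p\sqrt{\frac2k\log\frac1p}.$$
The right side is concave in $p$, so we may average it. The same argument applies to $E^c$. For the last claim, use the trivial bound $\mathfrak m$ when $\mathfrak m<e^{-B^2}$. ∎

**Lemma 5 (two layers joined by ReLUs).** *Let $S_1,\dots,S_d$ be sums over disjoint groups of the $X_j$, and let $H=\sum_{j\le d}\pm(S_j)_+$ with fixed signs. Then $(H,H')$ is $(CB^3\sqrt\varepsilon,\;J\zeta+Cde^{-cB^2})$-close.*

*Proof.* Put $M=B^2$ and $\chi=B^3\sqrt\varepsilon$. We may assume that $\chi$ is below a small absolute constant. Call a quantity *negligible* if it is at most $Cde^{-cM}$.

By Lemma 3 we may take $S_j=s_j+\sum_ia_{ji}\sigma_{ji}$, with $a_{j1}\ge a_{j2}\ge\dots>0$ and bits flipped at rate $\varepsilon$. Let $p_j=\mathbb P(S_j>0)$. Deleting the nodes with $p_j<e^{-M}$ has a negligible effect.

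Call the first $\lceil8M\rceil$ bits of a node its *head*, and the others its *tail*. The numbers $\mathbb E[\sigma_{ji}\mid S_j>0]$ are nonnegative, and swapping two bits shows that they are nonincreasing in $i$. By (1),

$$\mathbb P(\sigma_{ji}=-1\mid S_j>0)\ge\tfrac14\qquad\text{for every tail bit}.\tag{2}$$

For $\lambda\ge0$ define
$$t_{ji}=\min(1,a_{ji}/\lambda),\qquad N_j=\sum_{i\in\text{tail}}t_{ji}^2,\qquad \pi_j=\min(1,\varepsilon N_j).$$
Choose the least $\lambda$ with $\sum_jp_j\pi_j\le M$. Equality holds if $\lambda>0$. Call node $j$ *heavy* if $\pi_j=1$, and *light* otherwise.

*A change of measure.* Suppose the bits are independent with means $e_{ji}$ satisfying $v_j:=\sum_ie_{ji}^2\le\varepsilon\pi_j$, and let $H^*$ be the resulting output. We claim that

$$|\mathbb P(H^*>z)-\mathbb P(H>z)|\le C\chi\,\mathfrak m_H(z)+\text{negligible}.\tag{3}$$

By Hoeffding's inequality, the log-density of node $j$'s bits has modulus at most $C\sqrt{Mv_j}$, outside probability $2e^{-M}$ under either measure. After truncating and recentering, this density is within $Ce^{-M}$ in $L^1$ of a density $1+\xi_j$ with $|\xi_j|\le C\sqrt{Mv_j}$.

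Only $(S_j)_+$ matters, so we may replace $\xi_j$ by $\mathbb E[\xi_j\mid(S_j)_+]$. This variable is constant on an event of probability $1-p_j$, so its variance is at most $Cp_jMv_j$. Thus
$$|\xi_j|\le C\sqrt{M\varepsilon}=C\chi/M,\qquad\sum_j\mathbb E\xi_j^2\le CM^2\varepsilon=C\chi^2/M .$$
Lemma 1 proves (3).

We now apply the noise to four groups of bits in turn. It suffices to show that each step is $(C\chi,\text{negligible})$-close.

*Group 1: heads.* A head changes with probability at most $CM\varepsilon$, independently of its value. So each node is $(CM\varepsilon,0)$-close, and Lemma 4 gives the factor $CB\sqrt{M\varepsilon}\le C\chi$.

*Group 2: tails of heavy nodes.* By Lemma 4, each heavy node is $(\varepsilon_1,e^{-M})$-close with $\varepsilon_1=2B\sqrt\varepsilon$. Condition on the light nodes and apply Lemma 3 to the outputs of the heavy ones, so that each becomes a function of one bit. That function is nonconstant with probability at most $2p_j$, and $\sum_{\text{heavy}}p_j\le M$. Outside negligible probability, at most $CM$ bits therefore matter. Any function of $CM$ bits is $(CM\varepsilon_1,0)$-close, and $M\varepsilon_1=2\chi$.

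*Group 3: tail bits of light nodes with $a_{ji}>\lambda$.* Keep only the flips in the direction that raises $H$. This gives $H^*\ge\max(H,H')$ with $v_j\le\varepsilon^2N_j=\varepsilon\pi_j$. Now apply (3).

*Group 4: the remaining bits.* This group is empty unless $\lambda>0$. Put $\Delta_j=((S_j')_+-(S_j)_+)/\lambda$. Let $G_j$ be the event that $|\sum_it_{ji}\sigma_{ji}|\le2\sqrt{MN_j}$ both before and after the flips, the sum running over this group. It fails with probability at most $4e^{-2M}$.

For $\sigma$ satisfying this bound, the inequality $e^x\le1+x+2x^2$ on $[-2,2]$ gives
$$\mathbb E\big[\cosh((S_j'-S_j)/\lambda)\mid\sigma\big]\le e^{8\varepsilon N_j}\cosh\big(4\varepsilon\sqrt{MN_j}\big)\le1+C\pi_j .$$
The variable $\Delta_j1_{G_j}$ is symmetric, and it vanishes unless $S_j>0$ or $S_j'>0$. Hence $\mathbb Ee^{\pm\Delta_j1_{G_j}}\le1+Cp_j\pi_j$. It follows that $H'-H\le C_1M\lambda$ outside negligible probability. It remains to bound $\mathbb P(z-C_1M\lambda<H\le z)$.

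In every node, change each tail bit from $-1$ to $+1$ with probability $e_{ji}=t_{ji}\pi_j/N_j$. Then $v_j=\pi_j^2/N_j\le\varepsilon\pi_j$. Let $g_j$ be the sum of $t_{ji}$ over the changed bits. On $\{S_j>0\}$, the output $(S_j)_+$ rises by at least $\lambda g_j$. By (2),
$$\mathbb E[g_j\mid S_j>0]\ge\pi_j/4,\qquad\mathbb E[g_j^2\mid S_j>0]\le2\pi_j .$$
Since $\min(g,4)\ge g-g^2/16$, the sum $\sum_j1_{S_j>0}\min(g_j,4)$ has mean at least $M/8$. By Chernoff's bound it exceeds $M/16$ outside negligible probability.

Let $H^+$ result from making these changes only in the nodes with sign $+$, and $H^-$ from making them only in those with sign $-$. Then $H^-\le H\le H^+$, and $H^+-H^-\ge M\lambda/16$ outside negligible probability. So for $z'=z-M\lambda/16$, the event $z'<H\le z$ forces $H^-\le z'$ or $H^+>z$. By (3),
$$\mathbb P(z'<H\le z)\le C\chi\big(\mathfrak m_H(z')+\mathfrak m_H(z)\big)+\text{negligible}.$$
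As $\mathfrak m_H(z')\le\mathfrak m_H(z)+\mathbb P(z'<H\le z)$ and $\chi$ is small, the term $\mathfrak m_H(z')$ can be absorbed. Iterating over $\lceil16C_1\rceil$ adjacent intervals finishes the proof. ∎

**Corollary 1.** *Put $r=2^h-1$ for monotone networks and $r=r_h$ for ReLU networks. Every $s$-pair with $s\le B^{-r}$ satisfies*

$$\mathbb P(H(Y)\le0<H(Y'))\le C(B^rs)^{2^{-h}}+1/d .\tag{4}$$

*Proof.* A leaf pair is a weak limit of normalized sums of $(s^2,0)$-close bits. Closeness passes to weak limits, first at continuity points and then everywhere by right limits. We may therefore start from a layer $0$ with $\varepsilon_0=s^2$.

Let $\varepsilon_k$ be the closeness parameter of the preactivations in layer $k$. Lemma 4 gives $\varepsilon_{k+1}\le2B\sqrt{\varepsilon_k}$, and hence $\varepsilon_h\le C(B^{2^h-1}s)^{2^{1-h}}$.

For ReLU, Lemma 5 gives $\varepsilon_{k+2}\le CB^3\sqrt{\varepsilon_k}$. Using Lemma 4 for a final odd layer,
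$$\varepsilon_{2k}\le C(B^{r_{2k}}s)^{2^{1-k}},\qquad\varepsilon_{2k+1}\le C(B^{r_{2k+1}}s)^{2^{-k}} .$$
The additive errors stay below $d^{-2}$ when $C_h$ is large. At the root, Lemma 4 gives $2\sqrt{\varepsilon_h}+1/d$. ∎

### 3.2 From stability to counting

Bound (4) concerns fixed weights, whereas memorizing weights depend on the data. The following notion bridges the gap.

A *ladder* for $\Omega\subset\mathbb R^N$ consists of radii $1\ge s_0>\dots>s_{l_*}$, exponents $\Theta_l\ge2\log\alpha$ and Borel sets $V_0,\dots,V_{l_*}$ such that:

- **(L1)** $\mathbb P(Y\notin V_l,\ Y'\in V_{l+1})\le e^{-\Theta_l}$ for every $s_l$-pair and every $l<l_*$;
- **(L2)** $V_{l_*}$ contains every point within sup-distance $Bs_{l_*}$ of $\Omega\cap\mathcal K$.

Its *excess* is $\gamma(V_0\setminus\Omega)$, and its *cost* is $\Sigma=\sum_l\log(3s_0/s_{l+1})/\Theta_l$. Changing $\Omega$ outside $\mathcal K$ only changes the excess, by at most $1/d$.

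**Lemma 6.** *Let $3\le\alpha\le\log d$. Suppose that, for every $H$ in a family, $\{H>0\}$ and its complement have ladders of excess $O(1/\alpha)$, with radii and exponents independent of $H$ and $n$. If*
$$\alpha>\log_2(1/s_0)+C(1+\Sigma\log\alpha),$$
*then the family memorizes with probability tending to $0$.*

*Proof.* Cover each sphere by $(5/s_0)^\delta$ caps of radius $s_0/2$, and call a product of caps a *cell*. Cut $\mathcal K$ into cubes of side at most $Bs_{l_*}/2$. The *type* of a set records which cubes meet it and which meet its complement. The number of types does not depend on $n$.

Fix a cell with centre $u^0$, and a set $\Omega_0$ from the family, with ladders $(V_l)$ and $(\tilde V_l)$ for $\Omega_0$ and $\Omega_0^c$. Let $\mathcal N$ count the label vectors produced by weights in this cell and sets of the type of $\Omega_0$.

For $l\ge1$, take an $s_l/2$-net of each cap. The product net has at most $(3s_0/s_l)^n$ points. Let $u^l$ approximate $u$ in it. Call a pattern *irregular* for $u$ if one of the following holds:

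1. $Y(u^l)\notin V_l$ and $Y(u^{l+1})\in V_{l+1}$ for some $l$, or the same holds for $\tilde V$;
2. $Y(u)\notin\mathcal K$, or $\|Y(u)-Y(u^{l_*})\|_\infty>Bs_{l_*}/2$.

For a fixed link $(u^l,u^{l+1})$ and one ladder, the count in item 1 is binomial with success probability at most $e^{-\Theta_l}$. Exponential moments at $\Theta_l/2$ bound its expected maximum over links by
$$\frac2{\Theta_l}\Big(2n\log\frac{3s_0}{s_{l+1}}+me^{-\Theta_l/2}\Big)\le\frac{6n}{\Theta_l}\log\frac{3s_0}{s_{l+1}} .$$

For item 2, suppose $k$ patterns have $|v\cdot x_i^{(j)}|>B$ for some $|v|\le1$. Then a signed sum of them has norm above $kB$. For $k\ge\max(4\delta/B^2,\,15me^{-B^2/8})$, this has probability at most $(2em/k)^ke^{-kB^2/8}\le e^{-k}$. Summing over leaves, item 2 contributes at most $Cn/\log\alpha$ in expectation, uniformly in $u$.

So the maximal number $J$ of irregular patterns satisfies $\mathbb EJ\le Cn(\Sigma+1/\log\alpha)$.

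Let $\Omega$ have the type of $\Omega_0$, and consider a regular pattern. If $Y(u)\in\Omega$, then (L2) gives $Y(u^{l_*})\in V_{l_*}$, and hence $Y(u^0)\in V_0$. Likewise, $Y(u)\notin\Omega$ gives $Y(u^0)\in\tilde V_0$. The label is thus determined by $Y(u^0)$ unless $Y(u^0)\in V_0\cap\tilde V_0$. That set has measure $O(1/\alpha)$, so the number $J_0$ of patterns in it has mean $O(n)$. Therefore
$$\mathcal N\le2^{J_0}\sum_{k\le J}\binom mk\le2^{J_0}\alpha^Je^n .$$
By (F1), $\log\mathbb E\mathcal N\le Cn(1+\Sigma\log\alpha)$. The probability of memorization is at most the sum of $2^{-m}\mathbb E\mathcal N$ over cells and types. ∎

Our families are closed under $H\mapsto-H$. It therefore suffices to build ladders for $\Omega=\{H\in I\}$, where $I=(0,\infty)$ or $[0,\infty)$.

A ladder is *geometric with parameter $M$* if its radii decrease by a constant ratio and $\Theta_l=M_l/2$, where $M_l=2^lM$. Its cost is $O(1/M)$. For $M=4\log\alpha$, the condition in Lemma 6 becomes

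$$\alpha>\log_2(1/s_0)+C .\tag{5}$$

### 3.3 Ladders for generic monotone activations

Small summands must be controlled by cancellation, and large ones by monotonicity. Let $T_\lambda$ be the projection onto $[-\lambda,\lambda]$, and put $R_\lambda x=x-T_\lambda x$.

For independent $X_1,\dots,X_d$ with median $0$, put $S=\sum X_j$ and
$$\lambda=\lambda(\varepsilon)=\inf\Big\{t>0:\sum_j\mathbb E\min(1,X_j^2/t^2)\le1/\varepsilon\Big\}.$$
Then $\sum\mathbb P(|X_j|>\lambda)\le1/\varepsilon$ and $\sum\mathbb E(T_\lambda X_j)^2=\lambda^2/\varepsilon$. Define
$$W_{\varepsilon,M}(X,U)=\sum_j\big(T_\lambda X_j+R_\lambda U_j\big)+4M\lambda,\qquad Q=16^{2^h}.$$

**Lemma 7.** *Let $M\ge C$ and $M^2\sqrt\varepsilon\le1$. Let $(X_j,U_j,X_j',U_j')$ be independent over $j$, with $X_j\le U_j$ and with $(X_j,U_j)$ being $(\varepsilon,\zeta)$-close. Put $W=W_{\varepsilon,M}(X,U)$.*

*(a) $W\ge S$, and $(S,W)$ is $(M^2\sqrt\varepsilon,\;2d\zeta+Ce^{-M})$-close.*

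*(b) Suppose also that $(X_j,X_j')$ has equal marginals and is $(\varepsilon,\zeta)$-close, that $d\zeta\le1$, and that $16\le\varepsilon/\varepsilon'\le Q$. With $\lambda'=\lambda(\varepsilon')$,*
$$\mathbb P\big(W_{\varepsilon',2M}(X',U')>W\big)\le e^{-M}+\sum_j\mathbb P(R_{\lambda'}U_j'>R_{\lambda'}U_j).$$

*Proof.* (a) Write $X_j=\phi_j(\omega_j)$ as before. Put
$$a_j=|\phi_j(\omega_j)|+|\phi_j(-\omega_j)|,\qquad t_j=\min(1,a_j/\lambda),$$
with $0/0=0$. Then $\sum\mathbb Et_j^2\le4/\varepsilon$, and this sum is at least $1/\varepsilon$ if $\lambda>0$.

Replace a negative $\omega_j$ by $-\omega_j$ with probability $\eta t_j$, where $\eta=16M\varepsilon$. Call the results $X_j^*$ and their sum $S^*$. The density is $\prod(1+\eta t_j\operatorname{sign}\omega_j)$, so Lemma 1 gives

$$\mathbb P(S^*>z)\le\mathbb P(S>z)+\chi\,\mathfrak m_S(z)+4e^{-M},\qquad\chi=CM^{3/2}\sqrt\varepsilon .\tag{6}$$

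If $\lambda>0$, the sum of $t_j$ over the changed indices has mean at least $8M$. By Chernoff's bound,

$$\mathbb P(S^*<S+4M\lambda)\le e^{-M},\tag{7}$$

and this is trivial if $\lambda=0$.

Put $\tilde U_j=T_\lambda X_j+R_\lambda U_j\in[X_j,U_j]$ and $p_j=\mathbb P(|X_j|>\lambda)$. For $|z|\le\lambda$, the event $X_j\le z<\tilde U_j$ forces $X_j\le\lambda<U_j$ or $X_j<-\lambda<U_j$. For $|z|>\lambda$, we have $\mathfrak m_{X_j}(z)\le p_j$. Hence, for all $z$,
$$\mathbb P(X_j\le z<\tilde U_j)\le\varepsilon\min\{\mathfrak m_{X_j}(z),p_j\}+2\zeta .$$

On the other hand, the sets $\{\omega<0:\phi_j(\omega)\le z<\phi_j(-\omega)\}$ and $\{\omega<0:a_j>\lambda\}$ are lower intervals, of probabilities $\mathfrak m_{X_j}(z)$ and at least $p_j/2$. So
$$\mathbb P(X_j\le z<X_j^*)\ge\eta\min\{\mathfrak m_{X_j}(z),p_j/2\}.$$
Thus $\mathbb P(\tilde U_j>z)\le\mathbb P(X_j^*>z)+2\zeta$. Replacing the summands one at a time gives
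$$\mathbb P(W>z)\le\mathbb P(S^*>z')+2d\zeta,\qquad z'=z-4M\lambda .$$

By (6) and (7), $\mathbb P(z'<S\le z)\le\chi\,\mathfrak m_S(z)+5e^{-M}$. Applying (6) at $z'$ now yields
$$\mathbb P(W>z)-\mathbb P(S>z)\le3\chi\,\mathfrak m_S(z)+2d\zeta+Ce^{-M}.$$
Finally, $3\chi\le M^2\sqrt\varepsilon$ for large $M$.

(b) Since $\varepsilon'\le\varepsilon/16$, we have $\lambda'\le\lambda/4$. Suppose $R_{\lambda'}U_j'\le R_{\lambda'}U_j$ for all $j$. Then $W_{\varepsilon',2M}(X',U')-W\le\sum\xi_j-2M\lambda$, where
$$\xi_j=T_{\lambda'}X_j'-T_{\lambda'}X_j+(T_\lambda-T_{\lambda'})U_j-(T_\lambda-T_{\lambda'})X_j .$$
The case $\lambda=0$ is immediate. Otherwise $|\xi_j|\le2\lambda$, and
$$\sum\mathbb E\xi_j=\sum_j\int_{\lambda'<|z|<\lambda}\mathbb P(X_j\le z<U_j)\,dz\le2(Q+1)\lambda .$$

For any $(\varepsilon,\zeta)$-close pair $(X,U)$, write $(T_\lambda U-T_\lambda X)_+^2$ as a double integral over crossed levels, and keep only the level of larger modulus. This gives
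$$\mathbb E(T_\lambda U-T_\lambda X)_+^2\le\int_{-\lambda}^\lambda4|z|\big(\varepsilon\,\mathfrak m_X(z)+\zeta\big)dz\le2\varepsilon\,\mathbb E(T_\lambda X)^2+4\zeta\lambda^2 .$$
Applying this to $(X_j,U_j)$, $(X_j,X_j')$ and $(X_j',X_j)$ yields $\sum\mathbb E\xi_j^2\le36\lambda^2$. Hence $\mathbb Ee^{\sum\xi_j/\lambda}\le e^{2Q+74}\le e^M$, and Markov's inequality concludes. ∎

**Lemma 8.** *Let $M\ge\max\{4\log\alpha,\;C+4(h-1)\log d\}$ and $e^{-M}\le Bs_0\le M^{-2^{h+2}}$. Every monotone network has a geometric ladder with parameter $M$, radii $s_0Q^{-l}$ and excess at most*
$$M^4(Bs_0)^{2^{-h}}+e^{-M/2}+1/d .$$
*Its length can be chosen independently of the network.*

*Proof.* Replace each leaf activation $\varphi_j$ by $\varphi_j\circ T_B$. This changes $H$ only outside $\mathcal K$. Put
$$\tau_l=s_lM_l,\qquad\varepsilon_{k,l}=M_l^4(Bs_l)^{2^{1-k}} .$$
For $k\le h$ we have $\varepsilon_{k+1,l}=M_l^2\sqrt{\varepsilon_{k,l}}\le1$ and $16\le\varepsilon_{k,l}/\varepsilon_{k,l+1}\le Q$.

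We define a function $S^l\ge S$ at every node. At a leaf, $S^l=Y_j+\tau_l$. At a node in layer $k+1$, subtract a median of $\varphi_j(S_j)$ from both $\varphi_j(S_j)$ and $\varphi_j(S_j^l)$ to obtain $X_j$ and $U_j$. Let $S^l$ be $W_{\varepsilon_{k,l},M_l}(X,U)$ plus the sum of these medians.

Fix $l$ and an $s_l$-pair, and put $\zeta_k=C^kd^{k-2}e^{-M_l}$. We claim that in each layer $k\ge2$,

$$(S,S^l)\text{ is }(\varepsilon_{k,l},\zeta_k)\text{-close},\qquad\mathbb P\big(S^{l+1}(Y')>S^l(Y)\big)\le\zeta_k .\tag{8}$$

For $k=2$, Lemma 2(a) supplies the hypotheses of Lemma 7 with $\zeta=0$. By Lemma 2(c), the sum in Lemma 7(b) is at most
$$Ce^{-M_l^2/16}/\varepsilon_{1,l+1}\le Ce^{-M_l^2/16}Q^{l+1}e^M\le e^{-M_l}.$$

Suppose (8) holds in layer $k\le h$. Since $S\le S^{l+1}$, the pair $(S(Y),S(Y'))$ is $(\varepsilon_{k,l},2\zeta_k)$-close. Lemma 7 therefore applies again, and the sum in (b) is at most $d\zeta_k$. This proves (8) in layer $k+1$.

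Put $V_l=\{H^l\in I\}$. As $\zeta_{h+1}\le e^{-M_l/2}$, (8) gives (L1) and the excess. Choose $l_*$ so that $M_{l_*}\ge B$ and $\varepsilon_{h,l_*}<1/d$. All truncation heights then vanish, so $H^{l_*}(Y)=H(Y+\tau_{l_*}\mathbf 1)$. Monotonicity gives (L2). ∎

**Theorem 3.** *If a family of monotone networks, closed under $H\mapsto-H$, satisfies (4) with $1\le r\le2^h$, then $\alpha_c^+\le rA+C\log^2A$.*

*Proof.* Take $\alpha=rA+C'\log^2A$ and $s_l=B^{-r}\alpha^{-2^{h+2+l}}$. Let $l_0$ be the least index with $\alpha^{2^{l_0}}\ge(\log d)^8$. Then $1\le l_0=O(\log A)$ and $\alpha^{2^{l_0}}\le(\log d)^{16}$.

For $l<l_0$, put $V_l=\Omega$ and $\Theta_l=2^{l+1}\log\alpha$. From the radius $s_{l_0}$ on, use instead the ladder of Lemma 8 with $M=\log^2d$. Its excess is at most $\alpha^{-3\cdot2^{l_0}}+2/d$.

By (4), the crossing probability at radius $s_l$ is at most $C\alpha^{-4\cdot2^l}+1/d$. This verifies (L1), including at the junction, where the excess just computed is added.

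The combined ladder has excess $0$. Each of its first $l_0$ steps costs $O(1)$, and the others cost $o(1)$ in total. So $\Sigma=O(\log A)$, while $\log_2(1/s_0)=rA+O(\log A)$. Lemma 6 applies when $C'$ is large. ∎

### 3.4 Networks that attain the bounds

#### Gates

We build Boolean gates on subtrees. Each has a prescribed firing rate $p\in[d^{-2},d^{-1/4}]$, and only the unit vectors $u$ are left free. Let $\bar\Phi(b)=p$.

- A *leaf* fires if $Y_j>b$.
- A *T-gate* has $d$ children of rate $d^{-1/4}$. It fires if the standardized number $S$ of firing children exceeds $b$.
- An *N-gate* has $d$ children of rate $\log(1/p)/d$. It fires if none of them fires.

The children of a gate are all built alike. Give a leaf the exponents $(r,\nu)=(1,1)$. Over children with exponents $(r,\nu)$, a T-gate has exponents $(r+2\nu,2\nu)$ and an N-gate has $(r+2\nu,\nu)$.

Fix two weight lists, with overlaps $q_j=u_j\cdot u_j'$. For each gate, let $\Lambda\le0$ be the average of $\frac12\log(1-q_j^2)$ over its leaves. Let $t$ be the probability that it fires at $u'$, given that it fires at $u$.

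Put $\beta=\frac14\sqrt{\log d}$ and define a number $x$ for each gate recursively. With $v=\frac1d\sum_j(1-e^{-x_j})$ computed from its children,
$$x=\beta\sqrt{1-q_j}\ \ \text{(leaf)},\qquad x=\beta\sqrt v\ \ \text{(T-gate)},\qquad x=\beta^2v\ \ \text{(N-gate)}.$$

**Lemma 9.** *A gate fires with probability $p(1+O(d^{-c}))$, and $t\le e^{-x}+d^{-c}$. Moreover,*

$$\Lambda\le\nu\log x-r\log\beta+C\qquad\text{whenever }x\le\sqrt\beta .\tag{9}$$

*Proof.* For standard normals $G,G'$ with correlation $q$, symmetry gives
$$\mathbb P(G'>b\mid G>b)\le2\bar\Phi\Big(b\sqrt{\tfrac{1-q}{1+q}}\Big)\le e^{-\beta\sqrt{1-q}} .$$
Here we used $2\bar\Phi(z)\le e^{-z\sqrt{2/\pi}}$ and $b\ge2\beta$. This handles leaves, with no error term.

For a T-gate, $(S,S')$ is a sum of independent vectors with entries at most $d^{-1/3}$ in modulus. Its correlation $q$ is at most the average of the children's $t_j$. Tilt the law by $e^{bS}$, noting that $b=O(\sqrt{\log d})$. Taylor expansion gives $\mathbb Ee^{bS}=e^{b^2/2}(1+O(d^{-c}))$. It also shows that the tilted mean and covariance are within $d^{-c}$ of their Gaussian counterparts.

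Lindeberg replacement, with indicators smoothed at scale $\rho$, compares the tilted probabilities of rectangles with error $O(b^2d^{-1/3}\rho^{-3}+\rho)$, uniformly in $q$. Take $\rho=d^{-1/12}$. The function $e^{-b(S-b)}1_{S>b,S'>b}$ is a mixture of indicators of rectangles, so
$$\mathbb P(S>b,S'>b)=\mathbb P(G>b,G'>b)+O(pd^{-c}).$$
This gives the bound on $t$, and the case $u=u'$ gives the firing probability.

For an N-gate whose children fire with probability $p'$, the firing probability is $(1-p')^d$, and
$$t=\prod_j\Big(1-\frac{p'(1-t_j)}{1-p'}\Big)\le\exp\Big(-\frac{\beta^2}d\sum_j(1-t_j)\Big).$$
The first two claims follow by induction, decreasing $c$ at each layer.

For a leaf, (9) follows from $1-q^2\le2(1-q)$. Assume (9) for the children of a gate, and put $e_j=1-e^{-x_j}$. Then
$$\Lambda_j\le\nu\log e_j-r\log\beta+C+2re_j\log\beta .$$
Indeed, if $x_j\le1$ then $x_j\le2e_j$, and otherwise $e_j\ge\frac12$ and $\Lambda_j\le0$. Averaging and using concavity,
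$$\Lambda\le\nu\log v-r\log\beta+C+2rv\log\beta .$$
Substitute $v=x^2/\beta^2$ or $v=x/\beta^2$. The last term is bounded when $x\le\sqrt\beta$. ∎

**Lemma 10.** *Let $\kappa\in\{1,2\}$. Let $\Gamma\ge0$ satisfy $\Gamma(x)\le1-cx^{1/\kappa}$ on $[0,1]$ and $\Gamma(x)\le\min(0.46,2e^{-x})$ for $x\ge1$. For a gate with $n_1$ weights and independent uniform $u,u'$,*
$$\mathbb E\,2^{an_1\Gamma(x)}\le e^{n_1/\log^5d}\qquad\text{whenever }a\le rA+\kappa\nu\log_2A-C .$$

*Proof.* The joint density of the overlaps is at most $e^{(1-3/\delta)n_1\Lambda+o(n_1)}$. It therefore suffices to show that $F:=a\Gamma(x)\log2+\Lambda\le\frac12\log^{-5}d$. We may take $a\log2=r\log\beta+\kappa\nu\log\log\beta-C'$.

If $x\le1$, put $z=x^{1/\kappa}\log\beta$. By (9), $F\le\kappa\nu\log z-cz+C-C'$, which is negative for large $C'$.

If $1\le x\le\sqrt\beta$, then $F\le(0.46r+\nu/2-r+o(1))\log\beta<0$, because $\nu\le r$.

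If $x\ge\sqrt\beta$, then $F\le2ae^{-\sqrt\beta}$, which is small enough. ∎

#### Realization by an activation

Let $f$ be nonconstant and monotone, with a finite limit on one side. After reflections and adding a constant, $f$ is nondecreasing and $f(-\infty)=0$. Fix a continuity point $z_0>0$ with $f(z_0)>0$.

A node *detects* a set of patterns if its preactivation $S$ is positive on that set and negative on the other patterns. As $L\to\infty$, $f(LS)$ tends to $0$ off the set and is eventually at least $f(z_0)$ on it. On a finite data set, this has four consequences.

1. The preactivation $\sum_jf(LS_j)-f(z_0)/2$ detects the union of the sets detected by the children.
2. With $K$ large and then $L$ large, $z_0-K\sum_jf(LS_j)$ detects the N-gate. Its *output* is arbitrarily close to $f(z_0)$ times the gate's indicator.
3. A T-gate can be detected if its children output approximate indicators. If $f$ is bounded, every detector provides such an output.
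4. Adding $\pm Kf(LS)$ at the root, with $K$ large and then $L$ large, overwrites the output on the detected set and preserves all other strict signs.

Thus every such $f$ realizes the layer sequence leaf, N, T, N, T, …, whose exponents are
$$(1,1),\ (3,1),\ (5,2),\ (9,2),\ (13,4),\ (21,4),\ \dots$$
In layer $h$ this gives $r=r_h$. A bounded $f$ also realizes leaf, T, T, …, which gives $r=2^h-1$.

**Theorem 4.** *If $f$ realizes a layer-$h$ gate with exponents $(r,\nu)$ in one of these two ways, then $\alpha_c^-\ge rA+\nu\log_2A-C$. If $h=1$ and $f$ is bounded, then $\alpha_c^-\ge A+2\log_2A-C$.*

*Proof.* Reserve $2\lceil d/A\rceil$ of the root's subtrees, and let $d'$ be the number of the others. Each subtree has $n_1=n/d$ weights. All loads below are $O(A)$, so the reservation costs $O(1)$ in capacity.

*Step 1: a weak estimate suffices.* Let $\mathcal E$ be the least number of errors attainable with the $d'$ unreserved subtrees. Suppose that

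$$\mathbb P(\mathcal E\le n/\log^4d)\ge e^{-n/\log^4d}.\tag{10}$$

Changing one labelled pattern changes $\mathcal E$ by at most $1$. By McDiarmid's inequality, $\mathcal E\le C\sqrt A\,n/\log^2d$ with probability tending to one.

By (F2), each reserved leaf can detect any set of at most $c\delta/\log d$ patterns. Taking unions, each half of the reserve can cover any $cn/(A\log d)$ patterns, which is more than $\mathcal E$. Use one half for each label and overwrite the errors. So (10) implies memorization with probability tending to one.

*Step 2: a decision list.* Let $a=rA+\nu\log_2A-C$ and $m\le(a-1)n_1d'$. Process the $d'$ subtrees in order, stopping if at most $2n_1\sqrt d$ patterns remain.

At a given step, let $m_1\ge n_1\sqrt d$ be the size of the larger remaining label class. Pad the other class to size $m_1$ with independent Gaussian points. The inputs of the current subtree are independent of all earlier steps. Use a gate of rate $p=an_1/(2m_1)$, which lies in the allowed range. Let $k=an_1(1+O(d^{-c}))$ be the most likely number of these $2m_1$ points on which it fires.

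Let $Z$ be the measure of the set of $u$ for which the gate fires on exactly $k$ points, all from the larger class. By exchangeability, we may draw the points first and then choose that class as a uniform $m_1$-subset. Hence
$$\mathbb EZ\ge(2m_1+1)^{-1}2^{-k}(1-k/m_1)^k .$$

Two $k$-sets sharing $\ell$ points both lie in that class with probability at most $2^{\ell-2k}$. Given the firing set at $u$, the number $\ell$ is binomial with parameters $(k,t)$. Therefore
$$\mathbb EZ^2\le4^{-k}\,\mathbb E(1+t)^k .$$

Apply Lemmas 9 and 10 with $\kappa=1$ and $\Gamma(x)=\log_2(1+e^{-x})$. This function is convex, with $\Gamma(0)=1$ and $\Gamma(1)<0.46$. Since $k/m_1=O(A/\sqrt d)$, we obtain
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-2n_1/\log^5d}.$$

On success, remove these $k\ge(a-1)n_1$ patterns. All steps succeed with probability at least $e^{-2n/\log^5d}$, and then at most $2n/\sqrt d$ patterns remain. Overwriting in reverse order classifies every removed pattern correctly. This proves (10).

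*Step 3: a majority.* Now let $h=1$ and let $f$ be bounded. Use leaves of rate $d^{-1/4}$, and let the root test whether the number of firing leaves exceeds its mean. Let $Z$ be the measure of the memorizing $u$. Then $\mathbb EZ=2^{-m}$.

The Lindeberg estimate of Lemma 9, without tilting, and the Gaussian arcsine formula give
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{md^{-c}}\,\mathbb E\,2^{mg(\bar t)},\qquad\bar t=\frac1{d'}\sum_je^{-x_j},\qquad g(t)=\log_2\Big(1+\frac2\pi\arcsin t\Big).$$

We claim that, for a small $c_0>0$, $g$ lies below the convex function
$$\tilde g(t)=(1-c_0)t+c_0\big(1-\sqrt{1-t}\big).$$
Put $t=\sin(\pi z/2)$ with $z\in[0,1]$. Then $t-g(t)=\sin(\pi z/2)-\log_2(1+z)$ vanishes at both endpoints. Its derivative in $z$ is concave, positive at $0$ and negative at $1$. So $t-g(t)\ge cz(1-z)$. On the other hand, $t-\tilde g(t)\le c_0t\sqrt{1-t^2}\le3c_0z(1-z)$. This proves the claim.

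Since $\tilde g(t)\le\min(t,\,1-c_0\sqrt{1-t})$, the function $\Gamma(x)=\tilde g(e^{-x})$ satisfies the hypotheses of Lemma 10 with $\kappa=2$. By Jensen's inequality,
$$\mathbb E\,2^{mg(\bar t)}\le\prod_j\mathbb E\,2^{(m/d')\Gamma(x_j)} .$$
Lemma 10 now gives (10) for $m\le(A+2\log_2A-C)\,n_1d'$. ∎

## 4 Concrete activations

### 4.1 ReLU activations

Corollary 1 and Theorem 3 give $\alpha_c^+\le r_hA+C\log^2A$. Theorem 4 gives the matching lower bound for every nonconstant monotone activation that saturates on one side. For $h=1$, that lower bound is $A+\log_2A-C$. This proves Theorem 1(i) and the second half of (iii).

It remains to sharpen the upper bound for $h=1$. After reflections and a change outside $\mathcal K$, we have $H=\text{const}+\sum_j\varphi_j(Y_j)$, where
$$\varphi_j(y)=a_j(y-b_j)_+\quad\text{or}\quad-a_j(-y-b_j)_+,\qquad a_j>0,\quad|b_j|\le B .$$
Put $p_j=\bar\Phi(b_j)$ and $\rho_j=a_j/\max(1,b_j)$. Take $\alpha\asymp A$, $M=4\log\alpha$ and $L=C_1M$.

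Order the neurons by decreasing $\rho_j$. Let $\mathcal J$ be the shortest initial segment with $\sum_{\mathcal J}p_j\ge L$, and put
$$\lambda=\min_{j\in\mathcal J}\rho_j,\qquad D^2=\lambda^2+\sum_{j\notin\mathcal J}p_j\rho_j^2 .$$
If there is no such segment, let $\mathcal J$ contain all neurons and put $D=0$. Define
$$s_l=\frac{8^{-l}}{B\alpha M^2},\qquad\tau_l=s_lM_l,\qquad\mu_l=BDs_lM_l^2=\frac{2^{-l}D}\alpha,$$
and $V_l=\{H(Y+\tau_l\mathbf 1_{\mathcal J})+\mu_l\in I\}$.

*Condition (L1).* By Lemma 2(c), the probability that some term in $\mathcal J$ increases from $(Y,l)$ to $(Y',l+1)$ is at most $C(L+1)e^{-M_l^2/16}$.

For $j\notin\mathcal J$, the increment $\Delta_j=\varphi_j(Y_j')-\varphi_j(Y_j)$ is symmetric, and $a_j\le B\rho_j\le BD$. Lemma 2(b) gives
$$\mathbb E\exp\big(\Delta_j/(BDs_l)\big)\le1+Cp_j\rho_j^2/D^2 .$$
So $\mathbb P(\sum_{j\notin\mathcal J}\Delta_j>\mu_l/2)\le e^{C-M_l^2/2}$. The two probabilities add up to at most $e^{-M_l/2}$.

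*Condition (L2).* This holds once $M_{l_*}\ge Bd$, since $\sum_{j\notin\mathcal J}a_j\le dBD$.

*The excess.* Shifting the normal density on a half-line shows that $\varphi_j(Y_j+\tau_0)$ and $\varphi_j(Y_j)$ are within $CB\tau_0p_j$ in total variation. The sum over $\mathcal J$ is $O(1/\alpha)$.

If $D>0$, we must also account for $\mu_0$. The normal density is at least $cp_j\max(1,b_j)$ on the interval of length $1/\max(1,b_j)$ starting at $(b_j)_+$. So the law of $\varphi_j(Y_j)$ dominates $cp_j$ times a uniform law on an interval of length $\rho_j$. Hence
$$|\mathbb Ee^{itH}|\le\exp\Big(-c\sum_jp_j\min(1,t^2\rho_j^2)\Big).$$
This is at most $e^{-ct^2D^2}$ for $|t|\le1/\lambda$, and at most $e^{-cL}$ otherwise. By (F4), an interval of length $\mu_0$ has probability at most $C\mu_0/D+Ce^{-cL}=O(1/\alpha)$, when $C_1$ is large.

Condition (5) now reads $\alpha>\log_2(B\alpha M^2)+C$. It holds for $\alpha=A+\log_2A+C\log\log A$. This proves the ReLU part of Theorem 2.

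### 4.2 Quadratic and other polynomial activations

Here $H$ is a polynomial in $Y$ of degree at most $k=\max(1,\deg f)^h$, and constants may depend on $k$. The case $H=0$ is trivial. Let $\alpha$ be a large constant and $M=4\log\alpha$. Put
$$s_l=(\alpha M)^{-k}2^{-(k+1)l},\qquad\mu_l=\|H\|_2\,s_lM_l^k,\qquad V_l=\{H+\mu_l\in I\}.$$

For an $s$-pair, the Hermite expansion gives $\|H(Y')-H(Y)\|_2\le\sqrt k\,s\|H\|_2$. Since $\mu_{l+1}=\mu_l/2$, (F3) bounds the probability in (L1) by $Ce^{-cM_l^2}$. It also bounds the excess by $C/\alpha$.

On $[-2B,2B]^N$, the Lipschitz constant of $H$ is at most $C(d,h,k)\|H\|_2$. So (L2) holds for a large $l_*$ independent of $H$.

Condition (5) reads $\alpha>k\log_2(4\alpha\log\alpha)+C$, which holds for a constant $\alpha$ independent of $d$. This proves Theorem 1(iv).

### 4.3 erf, tanh and generic monotone activations

For the family of all monotone networks, Corollary 1 and Theorem 3 give $\alpha_c^+\le(2^h-1)A+C\log^2A$. Theorem 4 matches this for every bounded nonconstant monotone activation. This proves Theorem 1(ii) and completes (iii).

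For $h=1$, apply Lemma 8 with $M=4\log\alpha$ and $s_0=1/(B\alpha^2M^8)$. The excess is $O(1/\alpha)$, and (5) holds for $\alpha=A+2\log_2A+C\log\log A$. The last statement of Theorem 4 gives the lower bound and completes Theorem 2. ∎

## 5 Conclusion

When all parameters are trained, a monotone activation that saturates on one side gives a wide treelike network unbounded capacity per weight. The activation then determines what depth is worth. The leading coefficient roughly doubles with each layer for sigmoids and with every two layers for ReLU, and all other saturating monotone activations lie between these laws. The quadratic activation, best among the four restricted models of [21], remains bounded.

The results concern existence of memorizing weights, with $n\to\infty$ before $d\to\infty$. The growth in $d$ is very slow, so they do not rank the activations at moderate widths. They also neither confirm nor contradict the constants of [21], which belong to a smaller parameter set. We do not know whether efficient training can reach any diverging load.
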